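# A Short Regret Proof for Adaptive Bandit FPL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Following the perturbed leader (FPL) means playing the decision whose past cost is smallest after a random perturbation. Kujala and Elomaa [1] adapted this rule to the $k$-armed bandit with an adaptive adversary. They stated that the expected regret of their algorithm over $T$ rounds has leading term at most $5\sqrt{kT\ln T}$. We show that the statement needs one correction: the factor $\sqrt{\ln t}$ in the confidence bonus of round $t$ should be $\sqrt{\ln T}$. With the printed factor the regret can be $T^{3/4-o(1)}$. For the corrected algorithm we give a short, self-contained proof of the full bound, with a leading constant below $3.83$.

## 1 Introduction

A gambler at a multi-armed bandit sees only the cost of the lever that was pulled, so FPL has to run on estimated costs. The estimate for a rarely pulled lever has a large variance, which an adaptive adversary can exploit. The algorithm Adaptive Bandit FPL (AB-FPL) of Kujala and Elomaa [1] therefore subtracts a confidence bonus from each estimate. Their main theorem bounds its expected regret against the best lever in hindsight by $(5+o(1))\sqrt{kT\ln T}$.

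In this paper we derive this bound from three elementary lemmas. The original argument uses a simulated second run of FPL, two lemmas of Kalai and Vempala [2], a Lagrange multiplier computation that is omitted, and two applications of McDiarmid's martingale inequality. Ours telescopes one potential, bounds the total bonus by Cauchy–Schwarz, and bounds the estimation error directly in expectation. It invokes no result from the literature.

One qualification is unavoidable: **for the algorithm exactly as printed, the theorem is false.** We prove this with two levers and a fixed cost sequence. Our proof of the bound is therefore for AB-FPL with $\ln t$ replaced by $\ln T$ in the bonus. The algorithm already uses $T$ to set its other parameters, and we change nothing else.

Section 2 fixes the model and Section 3 reviews earlier work. Section 4 states the algorithm and the results, Section 5 proves the regret bound, and Section 6 concludes. The counterexample, which the main proof does not use, is in Appendix A.

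## 2 Multi-Armed Bandit Model

There are $k\ge2$ levers and $T\ge2$ rounds. In round $t$ the adversary chooses costs $c_t\in[0,1]^k$ without seeing the gambler's current random draw. The gambler pulls a lever $\ell_t$ and observes only its cost $c_{\ell_t,t}$. An *adaptive* adversary may use the history of the game, whereas an *oblivious* one fixes all costs in advance.

We abbreviate $c_1+\dots+c_t$ by $c_{1:t}$, and likewise for other sequences. The regret is

$$R=\sum_{t=1}^T c_{\ell_t,t}-\min_i c_{i,1:T}.$$

We bound $\mathbf E R$, so the minimum stays inside the expectation. By $\mathbf E_t$ we denote expectation conditional on the first $t-1$ rounds and on $c_t$. As in [1], asymptotic statements are for fixed $k$ and $T\to\infty$.

## 3 Following the Perturbed Leader

FPL is due to Hannan [3] and to Kalai and Vempala [2]. Let $\mu\in\mathbb R^k$ have density proportional to $\exp(-\epsilon\|\mu\|_1)$. The *leader* of a vector is the index of its smallest coordinate. Ties have probability zero after perturbation. For $x\in\mathbb R^k$ define

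$$q_i(x)=\mathbf P(i\text{ is the leader of }x+\mu),\qquad \Phi(x)=\mathbf E\min_i\,(x_i+\mu_i).$$

Since $\mu$ has mean zero and $\mathbf P(|\mu_i|>s)=e^{-\epsilon s}$,

$$\Phi(x)\le\min_i x_i,\qquad -\Phi(0)\le\mathbf E\|\mu\|_\infty\le\int_0^\infty\min(1,ke^{-\epsilon s})\,ds=\frac{1+\ln k}{\epsilon}.\tag{1}$$

We take the use of $\Phi$ as a potential from Abernethy et al. [4, 5].

### 3.1 Bandit FPL

Kujala and Elomaa [6] and Poland [7] obtained $O(\sqrt T)$ expected regret for bandit FPL against any fixed lever. Abernethy, Lee and Tewari [5] covered many perturbation distributions, and Wei [8] recently treated linear bandits. For an adaptive adversary, bounds against a fixed lever do not control $\mathbf ER$. Indeed, Dani and Hayes [9] showed that EXP3 can have $\mathbf ER=\Omega(T^{2/3})$.

The remedy of using optimistic estimates goes back to Auer [10] and Auer et al. [11]. Neu [12] gave a particularly short analysis for exponential weights, and Neu and Bartók [13] obtained $O(\sqrt T)$ regret with high probability for another FPL algorithm. Both use different cost estimates, so their results do not cover the square-root bonus of AB-FPL. We know of no analysis of AB-FPL other than [1].

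Our tools have standard origins. Lemma 1 combines the two comparisons of Kalai and Vempala [2], using the one-coordinate form found in Poland [7]. The bound on $\sum_i1/\sigma_{i,t}$ in Lemma 2 is stated in [1]. Lemma 3 uses the exponential supermartingale behind Freedman's inequality [14] and handles the random variance by a geometric grid, as do Bartlett et al. [15].

## 4 Adaptive Bandit FPL

**Table 1.** AB-FPL. The score $L_t$ is called $\hat c'_{1:t}$ in [1].

> Set
> $$\epsilon=\frac{\sqrt{\ln T}}{3\sqrt{kT}},\qquad\gamma=\min(1,k\epsilon),\qquad\lambda=\sqrt{1+\sqrt{2/k}},\qquad\beta=\lambda\sqrt{\ln T},$$
> and $L_0=\sigma_0=b_0=0$. In round $t$:
>
> 1. With probability $\gamma$ pull a uniformly random lever. Otherwise pull the leader of $L_{t-1}+\mu$ for a fresh $\mu$. Thus lever $i$ has probability $p_{i,t}=(1-\gamma)q_i(L_{t-1})+\gamma/k$.
> 2. Set $\hat c_{i,t}=c_{i,t}/p_{i,t}$ for $i=\ell_t$, and $\hat c_{i,t}=0$ for the other levers.
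> 3. Set $\sigma_{i,t}=\big(\sum_{\tau\le t}1/p_{i,\tau}\big)^{1/2}$, the bonus $b_t=\beta\sigma_t$, and the score $L_t=\hat c_{1:t}-b_t$.

**Theorem 1.** *Against every adaptive adversary, the algorithm of Table 1 satisfies*

$$\mathbf ER\le(1+2\lambda)\sqrt{kT\ln T}+\frac{6(1+\ln k)\sqrt{kT}}{\sqrt{\ln T}}+o(\sqrt T).$$

*The last term depends only on $k$ and $T$, and $1+2\lambda\le1+2\sqrt2<3.83$.*

The text and proof of [1] use the bonus $\lambda\sigma_t\sqrt{\ln t}$ instead. It has the same form as ours at $t=T$, but it admits no such bound.

**Theorem 2.** *Replace the bonus in Table 1 by $b_t=\beta_t\sigma_t$, where $\beta_t=\lambda\sqrt{\ln t}$ or $\beta_t=\lambda\sqrt{\ln(t+1)}$. For $k=2$ an oblivious adversary can force $\mathbf ER=\Omega(T^{3/4}/\ln^{9/2}T)$. Conversely, $\mathbf ER=O(T^{3/4})$ for every fixed $k$ and every adaptive adversary.*

## 5 Proof for the Regret Bound

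We first derive Theorem 1 from three lemmas and then prove them. If $k\epsilon>1$, then $R\le T<\sqrt{kT\ln T}$ and we are done. So assume $\gamma=k\epsilon$, and put $S=\sqrt{T/\epsilon}$. The definitions give

$$p_{i,t}\ge\epsilon,\qquad 1\le\sigma_{i,t}\le S,\qquad\mathbf E_t\hat c_{i,t}=c_{i,t},\qquad\mathbf E_t\hat c_{i,t}^2\le1/p_{i,t}.\tag{2}$$

Let $d_t=b_t-b_{t-1}\ge0$, so that $L_t=L_{t-1}+\hat c_t-d_t$. The lemmas say that the potential pays for each round, that the bonus costs little, and that the final scores hardly exceed the true costs.

**Lemma 1.** *For $x\in\mathbb R^k$ and $u,v\in[0,\infty)^k$,*

$$q(x)\cdot u\le\Phi(x+u-v)-\Phi(x)+2\epsilon\sum_iq_i(x)u_i^2+q(x)\cdot v+2\epsilon\|v\|_\infty^2.$$

**Lemma 2.** *In every run,*

$$\sum_{t=1}^T\big(p_t\cdot d_t+2\epsilon\|d_t\|_\infty^2\big)\le2\beta\sqrt{kT}+2k\beta^2(1+\ln S).$$

**Lemma 3.**

$$\mathbf E\max_i\,(L_{i,T}-c_{i,1:T})\le\frac{1+\ln k}{\epsilon}+\frac{9kS}{2\beta}e^{-\beta^2/4}.$$

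*Proof (of Theorem 1).* The conditional expected cost of round $t$ is

$$p_t\cdot c_t\le k\epsilon+(1-\gamma)\,\mathbf E_t\big(q(L_{t-1})\cdot\hat c_t\big).$$

Apply Lemma 1 with $(x,u,v)=(L_{t-1},\hat c_t,d_t)$. We have $(1-\gamma)q(L_{t-1})\le p_t$, and $\mathbf E_t\sum_ip_{i,t}\hat c_{i,t}^2\le k$ by (2). Summing over $t$ therefore gives

$$\mathbf E\sum_t c_{\ell_t,t}\le(1-\gamma)\,\mathbf E\big(\Phi(L_T)-\Phi(0)\big)+3k\epsilon T+\mathbf E\sum_t\big(p_t\cdot d_t+2\epsilon\|d_t\|_\infty^2\big).\tag{3}$$

By (1),

$$\Phi(L_T)-\Phi(0)\le\min_ic_{i,1:T}+\max_i\,(L_{i,T}-c_{i,1:T})+\frac{1+\ln k}{\epsilon}.$$

Lemma 3 bounds the expectation of the right-hand side by a nonnegative quantity, after which the factor $1-\gamma$ can be dropped. With Lemma 2 we obtain

$$\mathbf ER\le3k\epsilon T+2\beta\sqrt{kT}+\frac{2(1+\ln k)}{\epsilon}+2k\beta^2(1+\ln S)+\frac{9kS}{2\beta}e^{-\beta^2/4}.$$

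The first three terms add up to the explicit terms of the theorem. The fourth is $O(\ln^2T)$. Since $\beta^2\ge\ln T$ and $S=\sqrt3\,k^{1/4}T^{3/4}/\ln^{1/4}T$, the fifth is at most $8k^{5/4}\sqrt T/\ln^{3/4}T$. ∎

### 5.1 Bound on One Round

*Proof (of Lemma 1).* Let $m=\|v\|_\infty$ and $y_i=u_i-v_i+m$, so that $0\le y_i\le u_i+m$.

If $i$ leads $x+\mu$, then it leads $x+y+\mu$ once $\mu_i$ is lowered by $y_i$. This translation multiplies the density by at least $e^{-\epsilon y_i}$. Hence $q_i(x+y)\ge(1-\epsilon y_i)q_i(x)$.

If $j$ leads $x+y+\mu$, then $\min_i(x_i+y_i+\mu_i)-\min_i(x_i+\mu_i)\ge y_j$. Taking expectations,

$$\Phi(x+y)-\Phi(x)\ge q(x+y)\cdot y\ge q(x)\cdot y-\epsilon\sum_iq_i(x)y_i^2.$$

The shift $m$ cancels, because $\Phi(x+y)=\Phi(x+u-v)+m$ and $q(x)\cdot y=q(x)\cdot(u-v)+m$. Finally, $y_i^2\le2u_i^2+2m^2$. ∎

### 5.2 Bound on the Bonus

*Proof (of Lemma 2).* Since $\sigma_{i,t}^2-\sigma_{i,t-1}^2=1/p_{i,t}$,

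$$p_{i,t}d_{i,t}=\frac{\beta}{\sigma_{i,t}+\sigma_{i,t-1}}\le\frac{\beta}{\sigma_{i,t}}.\tag{4}$$

The harmonic mean is at most the arithmetic mean, so $\sigma_{i,t}^{-2}\le p_{i,1:t}/t^2$, and thus $\sum_i\sigma_{i,t}^{-2}\le1/t$. By (4) and Cauchy–Schwarz, $p_t\cdot d_t\le\beta\sqrt{k/t}$. These terms sum to at most $2\beta\sqrt{kT}$.

Inequality (4) and $\epsilon\le p_{i,t}$ also give

$$\epsilon d_{i,t}^2\le\beta^2\,\frac{\sigma_{i,t}-\sigma_{i,t-1}}{\sigma_{i,t}}.$$

The fraction is $1$ for $t=1$ and at most $\ln(\sigma_{i,t}/\sigma_{i,t-1})$ afterwards. Summing over $t$ and $i$ yields $\epsilon\sum_t\|d_t\|_\infty^2\le k\beta^2(1+\ln S)$. ∎

### 5.3 Bounding the Estimation Error

*Proof (of Lemma 3).* Write $M_i=\hat c_{i,1:T}-c_{i,1:T}$, so that $L_{i,T}-c_{i,1:T}=M_i-\beta\sigma_{i,T}$.

Fix $0<\eta\le\epsilon$. By (2), $z=\eta(\hat c_{i,t}-c_{i,t})$ satisfies $|z|\le1$, $\mathbf E_tz=0$ and $\mathbf E_tz^2\le\eta^2/p_{i,t}$. As $e^z\le1+z+\frac34z^2$ on $[-1,1]$, we get $\mathbf E_te^z\le\exp(\frac34\eta^2/p_{i,t})$. Conditioning round by round shows that

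$$Z_i(\eta)=\exp\big(\eta M_i-\tfrac34\eta^2\sigma_{i,T}^2\big)\quad\text{satisfies}\quad\mathbf EZ_i(\eta)\le1.$$

Now consider any run and any lever $i$. Take the largest $\eta$ in the grid $\{\epsilon,\epsilon/3,\epsilon/9,\dots\}$ for which $s=\eta\sigma_{i,T}$ is at most $\beta$. Then

$$\exp\big(\eta(M_i-\beta\sigma_{i,T})\big)=Z_i(\eta)\exp\big(\tfrac34s^2-\beta s\big).$$

- If $\eta=\epsilon$, we use that the last factor is at most $1$. This gives $M_i-\beta\sigma_{i,T}\le\epsilon^{-1}\ln Z_i(\epsilon)$.
- If $\eta<\epsilon$, then $\beta/3<s\le\beta$, and in particular $\eta>\beta/(3S)$. The convex function $\frac34s^2-\beta s$ equals $-\beta^2/4$ at both ends of this interval. Since $w\le e^w$ for all $w$, we get $M_i-\beta\sigma_{i,T}\le e^{-\beta^2/4}Z_i(\eta)/\eta$.

Let $G$ be the nonrandom set of grid points above $\beta/(3S)$. The two cases show that in every run

$$\max_i\,(M_i-\beta\sigma_{i,T})\le\frac1\epsilon\ln\Big(1+\sum_iZ_i(\epsilon)\Big)+e^{-\beta^2/4}\sum_i\sum_{\eta\in G}\frac{Z_i(\eta)}{\eta}.$$

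Take expectations. By Jensen's inequality the first term contributes at most $\ln(1+k)/\epsilon\le(1+\ln k)/\epsilon$. In the second, the geometric sum $\sum_{\eta\in G}1/\eta$ is at most $\frac32\cdot3S/\beta$. ∎

## 6 Conclusion and Discussion

With its confidence factor held at $\lambda\sqrt{\ln T}$, AB-FPL has the regret bound announced in [1], with a smaller constant. Two choices keep the proof short. Adding the same number to all scores makes the update nonnegative, so one inequality handles the cost estimate and the bonus together. Bounding the estimation error in expectation removes the need to analyze a failure event separately.

The step of [1] that fails for the printed algorithm is the first inequality of its Section 5.1. That inequality amounts to saying that $\sigma_{i,t}/\sqrt{\ln t}$ never decreases. However, a long-neglected lever has $\sigma_{i,t}$ of order about $T^{3/4}$. When it is played again, $\sigma_{i,t}$ nearly stops growing while $\sqrt{\ln t}$ keeps increasing. The resulting extra bonus can conceal a real cost, and Appendix A exploits this.

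## A Regret with the Printed Bonus

*Proof (of Theorem 2).* For the lower bound let $k=2$ and let $T$ be large. Put

$$n=\lceil T^{3/4}\rceil,\qquad g=n/\ln^2T,\qquad h=\lfloor T/4\rfloor.$$

Lever 1 always costs $0$, so $L_{1,t}=-b_{1,t}\le0$. Lever 2 costs $1$ in the first $n$ rounds and $g/T$ afterwards. If $N$ counts the rounds with $p_{2,t}\ge1/2$, then

$$\mathbf ER=\mathbf E\sum_tp_{2,t}c_{2,t}\ge\frac{g}{2T}\,\mathbf EN.\tag{5}$$

Let $C_t=\hat c_{2,1:t}$. Both $C_t$ and the bonuses are nondecreasing in $t$. We have $\mathbf EC_n=n$ and $\mathbf EC_T\le n+g$. The martingale differences $\hat c_{2,t}-c_{2,t}$ have variance at most $c_{2,t}/\epsilon$, so $C_n$ and $C_T$ have variance at most $(n+g)/\epsilon=o(g^2)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$n-g\le C_n\le C_T\le n+2g.$$

We show in three steps that $N=\Omega(T/\ln^{5/2}T)$ on this event. The lower bound then follows from (5).

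1. *The bonus of lever 2 catches up: $b_{2,h}\ge n-2g$.* Otherwise $L_{2,t}-L_{1,t}\ge g$ for $n\le t<h$, and so
$$q_2(L_t)\le\mathbf P(\mu_1\ge g/2)+\mathbf P(\mu_2\le-g/2)=e^{-\epsilon g/2}\le\epsilon.$$
Thus $p_{2,t+1}\le2\epsilon$ for these $t$. It follows that
$$b_{2,h}\ge\beta_h\sqrt{(h-n)/(2\epsilon)}=\Theta(T^{3/4}\ln^{1/4}T).$$
This exceeds $n$, a contradiction.

2. *The bonus then overshoots.* For $t\ge T/2$,
$$\frac{\beta_t}{\beta_h}\ge\sqrt{\frac{\ln(T/2)}{\ln(T/4+1)}}=1+\frac{\ln2+o(1)}{2\ln T}\ge1+\frac1{4\ln T}.$$
Since $\sigma_{2,t}\ge\sigma_{2,h}$, we obtain
$$L_{2,t}\le n+2g-\Big(1+\frac1{4\ln T}\Big)(n-2g)\le-\frac{n}{5\ln T}.$$

3. *Lever 2 is often favored.* If $b_{1,T}\le n/(5\ln T)$, then $L_{2,t}\le L_{1,t}$ for all $t\ge T/2$, and hence $N\ge T/2-1$. Otherwise we use that $p_{1,t}>1/2$ in all but $N$ rounds:
$$2T+\frac N\epsilon\ge\sigma_{1,T}^2>\Big(\frac{n}{5\beta_T\ln T}\Big)^2=\Omega\Big(\frac{T^{3/2}}{\ln^3T}\Big).$$
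In both cases $N=\Omega(T/\ln^{5/2}T)$.

For the upper bound, note that (3) holds for any nondecreasing bonus, and that Lemma 3 still holds because $b_T\ge\beta\sigma_T$. With $\beta_0=0$, split

$$d_t=\beta_t(\sigma_t-\sigma_{t-1})+(\beta_t-\beta_{t-1})\sigma_{t-1}.$$

The first part is at most $2\beta(\sigma_t-\sigma_{t-1})$. By the proof of Lemma 2 it contributes $O(\sqrt{T\ln T})$ to (3). Each coordinate of the second part is $O(1/\sqrt{\epsilon t})$, because $\beta_t-\beta_{t-1}=O(1/t)$ and $\sigma_{i,t-1}\le\sqrt{t/\epsilon}$. This part contributes $O(S+\ln T)=O(T^{3/4})$. ∎

**Remark.** Table 3 of [1] differs from the text there in subtracting $\beta_t\sigma_t$, with $\beta_t=\lambda\sqrt{\ln(t+1)}$, from each single-round estimate. Read literally, it gives $b_t=\sum_{\tau\le t}\beta_\tau\sigma_\tau$. The claimed bound fails under this reading too.

Take $k=2$, constant costs $(0,1)$ and large $T$. Put $P=p_{2,1:T}$, so that $\mathbf ER=\mathbf EP$, and suppose that $P\le T^{2/3}$ in some run. Then $\sigma_{1,T}^2\le2T+2P/\epsilon$, so $b_{1,T}=O(T^{19/12}\sqrt{\ln T})$. Also $\sigma_{2,\tau}\ge\tau/\sqrt P$, so $b_{2,t}=\Omega(T^{5/3})$ for $t\ge T/2$, while $\hat c_{2,1:t}\le T/\epsilon=O(T^{3/2})$. Hence lever 2 has the smaller score throughout the second half, and $P\ge T/4-1$, a contradiction. Therefore $\mathbf ER>T^{2/3}$.
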